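# Dimension-free path-following for Löwner maps of convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equations $x=T(x)$ and conic problems with the constraint $x\preceq T(x)$, where $T$ is a *Löwner map*: a concave map of a proper cone which preserves operator monotone dependence on a parameter. This class contains sums of geometric means, matrix means, Schur complements, and their compositions. Let $T\succeq b$ for an interior point $b$, and let a point $x_0$ with $T(x_0)\preceq x_0\preceq Nb$ be given. We prove that a path-following scheme finds the solution with relative accuracy $\epsilon$ in $O(\ln^2N+\ln\ln\frac1\epsilon)$ Newton steps. The constant is the same for all cones and all dimensions, and no barrier is used.

We obtain a dimension-free bound for Riccati-type semidefinite problems with a known bound on the solution, although any barrier for them has parameter at least $n$. For operator scaling and Brascamp–Lieb data admitting an $\epsilon$-scaling with condition number $\kappa$, we find a $2\epsilon$-scaling in $O(1+\ln\kappa)$ Newton steps, up to a factor polylogarithmic in $\ln\kappa$ and $1/\epsilon$. All estimates assume exact arithmetic.

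**Keywords:** path-following methods, convex cones, operator monotone functions, Riccati equations, operator scaling.

## 1 Introduction

**Motivation.** A $\nu$-self-concordant barrier gives a method with $O(\sqrt\nu\ln\frac1\epsilon)$ Newton steps [17]. In [16], Nesterov obtains barriers with small $\nu$ from concave maps which are *compatible* with a barrier for their domain. One of his examples is

$$\xi(x)=\sum_{k=1}^m\alpha_k\prod_{i=1}^n\big(x^{(i)}\big)^{a_k^{(i)}},\qquad \alpha_k>0,\quad a_k\in\Delta_n, \tag{1.1}$$

where $\Delta_n$ is the standard simplex. The hypograph of $\xi$ has a barrier with parameter $n+1$, whatever $m$ is. So the number of terms costs nothing, while the dimension costs a factor $\sqrt n$. A better barrier cannot remove this factor, since $\nu\ge n$ already for the cones $\mathbb R^n_+$ and $S^n_+$. It is natural to ask whether the factor belongs to the problem or only to the method.

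The functions (1.1) have one more property. If their arguments are operator monotone functions of a parameter, then so is their value. This property makes sense for maps between arbitrary cones, and it survives any number of compositions. We show that, for equations $x=T(x)$ with a concave map of this kind, it removes the dimension from the complexity estimate. We prove the following.

- On any proper cone, the equation is solved in $O(\ln(2N)\ln(2MN)+\ln\ln\frac1\epsilon)$ Newton steps from a point $x_0\succeq T(x_0)$. Here $M$ bounds the ratio of $x_0$ to the solution, and $1-\frac1N$ bounds the local contraction factor of $T$ (Theorem 3).
- On $S^n_+$, for maps $T\succeq b\succ0$, the starting point can be replaced by a bound $\kappa b$ on the feasible set. The number of steps is then $O(\ln^2\frac\kappa\epsilon)$ (Theorem 4). This covers Riccati equations with multiplicative noise.
- For homogeneous maps of $S^n_+$, the number of steps for finding an approximate eigenvector is nearly linear in the logarithm of the condition number of a twice more accurate one (Theorem 5). This covers operator scaling and Brascamp–Lieb data.

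Monotone and ultimately quadratic convergence of Newton's method for concave equations in ordered spaces is classical (see [6]). However, the usual estimate for the size of the region of quadratic convergence is of order $1/N$. We replace it by $1/\ln^2N$.

For the positive orthant, several ways of beating $\sqrt n$ are known. Matrix scaling admits a Newton method with box constraints [5]. For symmetric M-matrices, Vladu [19] obtained an interior-point bound of order $n^{1/3}$. Liu, Sidford and Tu [14] follow a path for the same class with constant reductions of the parameter, measuring proximity in the maximum norm. This is the closest precedent for our scheme. For problems with objective (1.1), polynomial-time bounds are given in [8], and an interior-point method based on power cones is developed in [18] for the bilinear case.

For operator scaling, the bounds for alternating normalization are polynomial in $1/\epsilon$ [10]. The iteration bounds of the second-order methods in [4, 12] grow at least linearly with the Riemannian distance to the solution, which can be of order $\sqrt n\ln\kappa$. The method of [1] works with balls of the spectral norm, but each of its iterations is itself a semidefinite problem. To our knowledge, a dimension-free polylogarithmic bound on the number of *linear systems* was not available for these problems, or for Riccati equations with multiplicative noise.

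Some of our tools have a history. Operator monotonicity is used in [7] for verifying compatibility, and half-plane preserving maps are used in [11] for solving matrix equations. Our Theorem 1 plays the role of the bound on total variance for Markov decision processes [2]. Its dyadic proof is in the spirit of the Rademacher–Menshov inequality, and a similar logarithm appears in the matrix Carleson embedding [15].

The class of problems is special, and we claim nothing for general conic optimization. By a *Newton step* we mean one evaluation of a map and its derivative, followed by the exact solution of one linear system. Rounding errors are not analyzed.

**Contents.** Section 2 introduces Löwner maps. In Section 3 we prove the main inequality, which bounds the curvature accumulated by the iterates of such a map. In Section 4 we analyze the path-following scheme. Section 5 contains examples. The last two sections deal with semidefinite problems and with eigenvectors and scaling.

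**Notation and generalities.** All spaces are real and finite-dimensional. All cones are *proper*, that is, closed, convex, pointed, and with nonempty interior. For a cone $K\subset E$, we denote by $K^*$ its dual, and write $x\preceq y$ if $y-x\in K$. A linear operator is *positive* if it maps one given cone into the other. Any $x\in\operatorname{int}K$ defines the *order norm*

$$\|h\|_x=\min\{\delta:\ -\delta x\preceq h\preceq\delta x\}=\max\{|\langle s,h\rangle|:\ s\in K^*,\ \langle s,x\rangle=1\}.$$

Let $\mathcal P$ be the set of nonnegative operator monotone functions on $(0,\infty)$. It is a convex cone, closed under pointwise limits. By Löwner's theorem (see [3], Chapter V, and [13]), for $f\ge0$ each of the following conditions is equivalent to $f\in\mathcal P$.

- The function $f$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}f(z)\ge0$ for $\operatorname{Im}z>0$.
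- For some finite nonnegative measure $\mu$,

$$f(t)=\int_{[0,1]}\frac{t}{1-\theta+\theta t}\,d\mu(\theta). \tag{1.2}$$

From (1.2) we get

$$f'(1)=\int(1-\theta)\,d\mu,\qquad -f''(t)=\int\frac{2\theta(1-\theta)}{(1-\theta+\theta t)^3}\,d\mu,$$

$$f(1)-\sigma f'(1)-f(1-\sigma)=\int\frac{\sigma^2\theta(1-\theta)}{1-\theta\sigma}\,d\mu .$$

Hence, for $t\in(0,1]$ and $\sigma\in(0,1)$,

$$0\le f'(1)\le f(1),\qquad -f''(1)\le2f'(1), \tag{1.3}$$

$$-f''(t)\le\frac{-f''(1)}{t^3},\qquad f(1)-\sigma f'(1)-f(1-\sigma)\le\frac{-\sigma^2f''(1)}{2(1-\sigma)}. \tag{1.4}$$

Throughout the paper, $\epsilon\in(0,\frac12]$.

## 2 Löwner maps

A curve $x:(0,\infty)\to K$ is called a *Löwner curve* if $\langle s,x(\cdot)\rangle\in\mathcal P$ for all $s\in K^*$. For example, $u+tv$ is a Löwner curve for any $u,v\in K$. By (1.2), we have $x(t)\succeq\min\{1,t\}\,x(1)$. Thus, a Löwner curve with $x(1)\in\operatorname{int}K$ lies entirely in $\operatorname{int}K$.

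**Definition 1** *A twice continuously differentiable map $T:\operatorname{int}K_1\to K_2$ is a Löwner map if it sends Löwner curves in $\operatorname{int}K_1$ to Löwner curves in $K_2$, and it is concave:*

$$Q_x(h)\stackrel{\rm def}{=}-D^2T(x)[h,h]\in K_2\qquad\forall x\in\operatorname{int}K_1,\ h\in E_1.$$

**Lemma 1** *Let $T$ be a Löwner map and $x\in\operatorname{int}K_1$. Then the operator $T'(x)$ is positive, and $T'(x)x\preceq T(x)$. If $0\preceq h\preceq\sigma x$ with $\sigma\in(0,1)$, then*

$$0\ \preceq\ T(x)-T'(x)h-T(x-h)\ \preceq\ \frac{Q_x(h)}{2(1-\sigma)}, \tag{2.1}$$

$$Q_{x-\tau h}(h)\ \preceq\ \frac{Q_x(h)}{(1-\sigma)^3},\qquad\tau\in[0,1]. \tag{2.2}$$

**Proof:**
The curve $x+(t-1)h/\sigma$ is a Löwner curve. Hence, for any $s\in K_2^*$, the function $f(t)=\langle s,T(x+(t-1)h/\sigma)\rangle$ belongs to $\mathcal P$. Positivity of $T'(x)$ follows from $f'(1)\ge0$. The inequality $f'(1)\le f(1)$ with $h=\sigma x$ gives $T'(x)x\preceq T(x)$. The left inequality in (2.1) is concavity. The two remaining ones are (1.4), with $t=1-\tau\sigma$. $\Box$

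In the same way, (1.2) gives

$$D^3T(x)[h,h,h]\preceq-3\|h\|_x\,D^2T(x)[h,h],\qquad h\in K_1 .$$

For directions in the cone, this is the inequality of 1-compatibility from [16], with the order norm in place of the larger norm defined by a barrier.

By Lemma 1, Löwner maps preserve order, so their compositions are concave. The following rules are now immediate from the definition.

- An affine map $b+Ax$ with $b\in K_2$ and positive $A$ is a Löwner map.
- Nonnegative combinations of Löwner maps are Löwner maps. So are the pairs $(T_1,T_2)$, with values in the product cone.
- If $S$ and $T$ are Löwner maps, and the values of $S$ lie in the domain of $T$, then $T\circ S$ is a Löwner map.

## 3 Accumulated curvature

In this section and the next, $T:\operatorname{int}K\to K$ is a Löwner map, and $r(x)=x-T(x)$. Let us fix $N\ge1$ and denote

$$\ell=\lceil\log_2N\rceil+4 .$$

We call a point $x\in\operatorname{int}K$ *regular* if

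$$T(x)\preceq x,\qquad T'(x)x\preceq\left(1-\tfrac1N\right)x. \tag{3.1}$$

At such a point, the positive operator $P=T'(x)$ has norm at most $1-\frac1N$ with respect to $\|\cdot\|_x$. Therefore the operator $G_x=(I-P)^{-1}=\sum_{k\ge0}P^k$ is well defined and positive. Since $(I-P)x\succeq r(x)$ by Lemma 1, we have

$$G_xx\preceq Nx,\qquad G_xr(x)\preceq x. \tag{3.2}$$

**Lemma 2** *If $x$ is regular and $y\in\operatorname{int}K$ satisfies $y\preceq T(y)$, then $y\preceq x$.*

**Proof:**
By concavity, $y\preceq T(x)+P(y-x)$. Thus $(I-P)(x-y)\succeq r(x)\succeq0$, and it remains to apply $G_x$. $\Box$

The error of a Newton step along $h$ is governed by the quantity

$$[h]_x\stackrel{\rm def}{=}\|G_xQ_x(h)\|_x^{1/2}=\max\left\{\langle s,G_xQ_x(h)\rangle^{1/2}:\ s\in K^*,\ \langle s,x\rangle=1\right\}.$$

All quadratic forms under the maximum are positive semidefinite. Hence $[\cdot]_x$ is a seminorm, and

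$$\|G_xD^2T(x)[h,g]\|_x\le[h]_x\,[g]_x. \tag{3.3}$$

For $h\in K$, a direct use of (1.3) and (3.2) gives only $[h]_x\le\sqrt{2N}\,\|h\|_x$. To do better, we apply (1.3) to long compositions of $T$ with itself.

Fix a regular point $x$, and write $G$, $Q$, $r$ for $G_x$, $Q_x$, $r(x)$. For $a\ge0$, consider the positive operators

$$H_a=((1+a)I-P)^{-1},\qquad H_0=G.$$

They commute, and $H_a-H_{a'}=(a'-a)H_aH_{a'}$.

**Lemma 3** *Let $a\ge0$, $\eta\ge0$, and $0\preceq v\preceq\eta\,(r+ax)$. Then*

$$G\,Q(H_av)\preceq2\eta\,Gv. \tag{3.4}$$

**Proof:**
By homogeneity, it is enough to consider $\eta=1$. Define the curves

$$y_0(t)\equiv x,\qquad y_{k+1}(t)=\frac{T(y_k(t))+(r+ax-v)+tv}{1+a},\quad k\ge0 .$$

By induction, they are Löwner curves with $y_k(1)=x$. Denote $p_k=y_k'(1)$ and $q_k=-y_k''(1)$. In view of (1.3), $q_k\preceq2p_k$ for all $k$. By the chain rule,

$$p_{k+1}=\frac{Pp_k+v}{1+a},\qquad q_{k+1}=\frac{Pq_k+Q(p_k)}{1+a}.$$

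Since $P$ is a contraction, $p_k\to H_av$ and $q_k\to H_aQ(H_av)$. Thus $H_aQ(H_av)\preceq2H_av$. We apply to this inequality the positive operator $I+aG$, and use the identity $(I+aG)H_a=G$. $\Box$

**Theorem 1** *For any regular point $x$ and any $w\in K$,*

$$[G_xw]_x\le\ell\,\|G_xw\|_x. \tag{3.5}$$

**Proof:**
Denote $\delta=\|Gw\|_x$. Then $w\preceq Gw\preceq\delta x$, and $H_aw\preceq Gw$ for all $a\ge0$. Let $m=\ell-2$ and $a_j=2^{1-j}$, so that $a_0=2$ and $a_m\le\frac1{2N}$. We split $Gw$ into $\ell$ terms:

$$Gw=H_2w+\sum_{j=1}^m(H_{a_j}-H_{2a_j})w+(G-H_{a_m})w .$$

It is enough to show that each term $g$ satisfies $GQ(g)\preceq\delta^2x$.

For $g=H_2w$, we have $w\preceq\frac\delta2\cdot2x$. Hence (3.4) gives $GQ(g)\preceq\delta\,Gw\preceq\delta^2x$.

For $g=(H_a-H_{2a})w$, we have $g=H_{2a}v$ with $v=aH_aw\preceq\frac\delta2\cdot2ax$. Moreover, $Gv=Gw-H_aw\preceq\delta x$. Hence (3.4) gives $GQ(g)\preceq\delta\,Gv\preceq\delta^2x$.

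Finally, for $g=(G-H_a)w$ with $a=a_m$, we have $g=H_av$ with $v=aGw\preceq\delta\cdot ax$. By (3.2), $Gv\preceq\delta aNx\preceq\frac\delta2x$. Hence (3.4) gives $GQ(g)\preceq2\delta\,Gv\preceq\delta^2x$. $\Box$

## 4 Path-following scheme

We solve the equation $x=T(x)$ under the following condition.

**Assumption 1** *We are given a point $x_0\in\operatorname{int}K$ with $T(x_0)\preceq x_0$, and numbers $M,N\ge1$, such that:*

- *all points of the set $\mathcal D=\{x\in\operatorname{int}K:\ T(x)\preceq x\preceq x_0\}$ are regular;*
- *there exists $\underline x\in\operatorname{int}K$ with $\underline x\preceq T(\underline x)$ and $x_0\preceq M\underline x$.*

We are going to trace the solutions of $r(x)=t\,r(x_0)$ as $t$ decreases from one to zero. Let us look first at one step. Consider $x\in\mathcal D$ with

$$r(x)=u+w,\qquad u,w\in K,\qquad\delta=\|G_xw\|_x .$$

Here $u$ is the current target for the residual, and $\delta$ measures the proximity to it. The Newton step for the new target $(1-\eta)u$ is

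$$x_+=x-h,\qquad h=G_x(w+\eta u). \tag{4.1}$$

Assume that

$$\delta\le\frac1{4\ell^2},\qquad0\le\eta\le\frac1{8\ell}. \tag{4.2}$$

Since $\ell\ge4$, from (3.2) we get $0\preceq h\preceq(\delta+\eta)x\preceq\frac1{20}x$. Lemma 3 with $a=0$, together with (3.2), gives $[G_xu]_x\le\sqrt2$. Therefore, by Theorem 1,

$$[h]_x\le\omega\stackrel{\rm def}{=}\ell\delta+\sqrt2\,\eta\le\frac3{7\ell}. \tag{4.3}$$

Denote $x_\tau=x-\tau h$ for $\tau\in[0,1]$, and $c=\frac{20}{19}$. Then $x/c\preceq x_\tau\preceq x$, so that

$$\|\cdot\|_x\le\|\cdot\|_{x_\tau}\le c\,\|\cdot\|_x .$$

By concavity, $r(x_\tau)\succeq r(x)-\tau(w+\eta u)\succeq0$. Thus the whole segment lies in $\mathcal D$. At its end, we have $r(x_+)=(1-\eta)u+w_+$, where

$$0\preceq w_+=T(x)-T'(x)h-T(x-h)\stackrel{(2.1)}{\preceq}\tfrac c2\,Q_x(h). \tag{4.4}$$

We need to measure $w_+$ at the new point. If $Q_x(h)=0$, then $w_+=0$. Otherwise, consider

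$$g(\tau)=G_{x_\tau}Q_x(h),\qquad\phi(\tau)=\|g(\tau)\|_x>0 .$$

Note that $\phi(0)\le\omega^2$ and $g'(\tau)=-G_{x_\tau}D^2T(x_\tau)[h,g(\tau)]$. Further,

$$[h]_{x_\tau}^2\stackrel{(2.2)}{\le}c^3\|g(\tau)\|_{x_\tau}\le c^4\phi(\tau),\qquad[g(\tau)]_{x_\tau}\stackrel{(3.5)}{\le}\ell\,\|g(\tau)\|_{x_\tau}\le c\,\ell\,\phi(\tau).$$

The function $\phi$ is Lipschitz continuous, and $c^3<\frac76$. So, by (3.3), almost everywhere

$$|\phi'(\tau)|\le\|g'(\tau)\|_{x_\tau}\le\tfrac76\,\ell\,\phi(\tau)^{3/2}.$$

Integrating, we obtain

$$\phi(1)^{-1/2}\ge\frac1\omega-\frac{7\ell}{12}\stackrel{(4.3)}{\ge}\frac3{4\omega}.$$

Consequently, by (4.4),

$$\|G_{x_+}w_+\|_{x_+}\le\frac{c^2}2\,\phi(1)\le\frac{8c^2}9\,\omega^2\le\omega^2 .$$

This proves the following result.

**Theorem 2** *Let Assumption 1 and conditions (4.2) hold. Then the point (4.1) belongs to $\mathcal D$, and $r(x_+)=(1-\eta)u+w_+$, where $w_+\in K$ and*

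$$\|G_{x_+}w_+\|_{x_+}\le\left(\ell\delta+\sqrt2\,\eta\right)^2\le\frac9{49\,\ell^2}. \tag{4.5}$$

Now we can write down the method. Let $k_1=\lceil8\ell\ln(16\ell^2MN)\rceil$. Define $t_k=(1-\frac1{8\ell})^k$ for $k\le k_1$, and $t_k=0$ for $k>k_1$. Iterate

$$x_{k+1}=x_k-\big(I-T'(x_k)\big)^{-1}\big(r(x_k)-t_{k+1}\,r(x_0)\big),\qquad k\ge0. \tag{4.6}$$

**Theorem 3** *Let $K$ be any proper cone, and let the Löwner map $T$ satisfy Assumption 1. Then $T$ has a unique fixed point $x_*\in\operatorname{int}K$. All points generated by (4.6) belong to $\mathcal D$, and*

$$(1-\epsilon)\,x_k\preceq x_*\preceq x_k$$

*as soon as*

$$k\ge\left\lceil8\ell\ln(16\ell^2MN)\right\rceil+\left\lceil\log_2\log_2\tfrac1\epsilon\right\rceil,\qquad\ell=\lceil\log_2N\rceil+4 .$$

**Proof:**
For $k<k_1$, we apply Theorem 2 with $u=t_kr(x_0)$ and $\eta=\frac1{8\ell}$. At the start $w=0$, and (4.5) shows that (4.2) is preserved.

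By Lemma 2, every $x\in\mathcal D$ satisfies $x\succeq\underline x$. Hence $r(x_0)\preceq x_0\preceq Mx$, and (3.2) gives $\|G_xr(x_0)\|_x\le MN$. Denote by $\delta_j$ the value $\|G_xr(x)\|_x$ at $x=x_{k_1+j}$. Then

$$\delta_0\le\frac9{49\,\ell^2}+t_{k_1}MN\le\frac9{49\,\ell^2}+\frac1{16\,\ell^2}<\frac1{4\ell^2}.$$

From this moment, Theorem 2 applies with $u=0$ and $\eta=0$. It gives $\ell^2\delta_{j+1}\le(\ell^2\delta_j)^2$. Thus $\ell^2\delta_j\le4^{-2^j}$ and $\delta_{j+1}\le\frac14\delta_j$.

The sequence $x_k$ decreases and stays above $\underline x$, so it has a limit $x_*\in\operatorname{int}K$. Since $0\preceq r(x_{k_1+j})\preceq\delta_jx_0$, this limit is a fixed point. Further, $x_{k_1+j+1}\succeq(1-\delta_j)x_{k_1+j}$. Therefore

$$x_*\succeq\Big(1-\sum_{i\ge j}\delta_i\Big)x_{k_1+j}\succeq\big(1-2^{-2^j}\big)\,x_{k_1+j},$$

which is the required estimate.

By Lemma 2, any fixed point lies below $x_0$. So it belongs to $\mathcal D$ and is regular. By the same lemma, it dominates every other fixed point, which gives uniqueness. $\Box$

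Note that the cone enters the method (4.6) only through the numbers $M$ and $N$. We need neither a barrier nor a membership test for $K$.

Consider now the convex problem

$$\max\{\langle s,x\rangle:\ x\in\operatorname{int}K,\ x\preceq T(x)\},\qquad s\in K^*. \tag{4.7}$$

Assume that $T(x)\succeq b$ for all $x$, with some $b\in\operatorname{int}K$. Then concavity along the ray through $x$ gives

$$T'(x)x\preceq T(x)-b,\qquad T((1-\epsilon)x)\succeq(1-\epsilon)T(x)+\epsilon b. \tag{4.8}$$

**Corollary 1** *Let $T$ be a Löwner map with $T\succeq b\in\operatorname{int}K$. Let $x_0$ and $N$ with $T(x_0)\preceq x_0\preceq Nb$ be given. Then in $O(\ln^2(2N)+\ln\ln\frac2\epsilon)$ Newton steps we can find a feasible point $\hat x$ of (4.7) such that $\hat x\succeq(1-\epsilon)y$ for all feasible $y$. In particular, $\hat x$ has relative accuracy $\epsilon$ for every objective $s\in K^*$.*

**Proof:**
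For $x\in\mathcal D$ we have $b\succeq x/N$, so $x$ is regular by (4.8). Thus Assumption 1 holds with $\underline x=b$ and $M=N$. Let $x$ be the output of Theorem 3 for accuracy $\epsilon/N$. Then $T(x)\succeq x_*\succeq(1-\frac\epsilon N)x$. For $\hat x=(1-\epsilon)x$, we get from (4.8)

$$T(\hat x)\succeq\hat x-\tfrac\epsilon Nx+\epsilon b\succeq\hat x .$$

By Lemma 2, all feasible points lie below $x$. $\Box$

## 5 Examples of Löwner maps

For $\alpha\in[0,\pi)$, consider the convex sector $\Sigma_\alpha=\{\zeta\in\mathbb C\setminus\{0\}:\ 0\le\arg\zeta\le\alpha\}$. If $\arg z=\alpha$, then the integrand in (1.2), which equals $(\frac{1-\theta}z+\theta)^{-1}$, belongs to $\Sigma_\alpha$. Hence every Löwner curve in $\operatorname{int}K$ has a holomorphic extension to $\mathbb C\setminus(-\infty,0]$ with

$$\langle s,x(z)\rangle\in\Sigma_\alpha\qquad\forall s\in K^*\setminus\{0\},\quad\arg z=\alpha. \tag{5.1}$$

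In the lower half-plane, the same is true for the conjugate sector. We check Definition 1 by combining (5.1) with Löwner's theorem.

**1. Sums of geometric means.** Let $K=\mathbb R^n_+$ and $a\in\Delta_n$. If all coordinates of $x(z)$ lie in $\Sigma_\alpha$, then so does $\prod_i(x^{(i)}(z))^{a^{(i)}}$. The geometric mean is concave. Hence the function (1.1) is a Löwner map.

**2. Hyperbolic means.** Let $p$ be a homogeneous polynomial of degree $d$, hyperbolic in direction $e$, with $p(e)=1$ and with a proper hyperbolicity cone $K$. By [9], $p^{1/d}$ is concave on $K$, and $p(y)\ne0$ whenever $\operatorname{Im}y\in\operatorname{int}K$. The set

$$V=\{\langle s,x(z)\rangle:\ s\in K^*,\ \langle s,e\rangle=1\}\subset\Sigma_\alpha$$

is compact and convex. If $\lambda\notin V$, then by separation there is $\zeta\in\mathbb C$ with $\operatorname{Im}\,\zeta(x(z)-\lambda e)\in\operatorname{int}K$. So all roots of the polynomial $\lambda\mapsto p(x(z)-\lambda e)$ lie in $\Sigma_\alpha$. Their geometric mean is the continuation of $p(x(t))^{1/d}$. Thus $p^{1/d}$ is a Löwner map.

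**3. Schur complements.** Let the matrix $A\in\mathbb R^{m\times n}$ have rank $n$. For $W\in\operatorname{int}S^m_+$, define

$$\mathcal S_A(W)=(A^TW^{-1}A)^{-1}.$$

This map is concave, since

$$\langle\mathcal S_A(W)u,u\rangle=\min_v\{\langle Wv,v\rangle:\ A^Tv=u\}. \tag{5.2}$$

For a Löwner curve, (5.1) gives $v^*W(z)v\in\Sigma_\alpha$ for all nonzero $v\in\mathbb C^m$. A matrix with this property is invertible. Its inverse has the same property with the conjugate sector, because $(Wv)^*W^{-1}(Wv)=\overline{v^*Wv}$. The passage to $A^TW^{-1}A$ preserves the sector, and the second inversion brings us back to $\Sigma_\alpha$. Thus $\mathcal S_A$ is a Löwner map.

**4. Matrix means.** With $W=\operatorname{diag}(X,Y)$, the previous example gives the maps $(\beta_1X^{-1}+\beta_2Y^{-1})^{-1}$ for nonnegative weights $\beta_1,\beta_2$, not both zero. By integration, for any $f\in\mathcal P$,

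$$Y^{1/2}f\big(Y^{-1/2}XY^{-1/2}\big)Y^{1/2}=\int_{[0,1]}\big((1-\theta)X^{-1}+\theta Y^{-1}\big)^{-1}d\mu(\theta)$$

is a Löwner map of the pair $(X,Y)$. These maps, introduced in [13], are the matrix versions of the homogenized univariate functions from Section 5 of [16]. In particular, $X^\beta$ is a Löwner map for $\beta\in[0,1]$.

## 6 Semidefinite problems of Riccati type

On the cone $S^n_+$, we can create a starting point by truncating the map from above.

**Theorem 4** *Let $T$ be a Löwner map of $S^n_+$ with $T\succeq b\succ0$. Assume that we know $b$ and a number $\kappa$ such that all feasible points of (4.7) satisfy $X\preceq\kappa b$. Then in $O(\ln^2\frac\kappa\epsilon)$ Newton steps we can find a feasible $\hat X$ such that $\hat X\succeq(1-\epsilon)^2X$ for all feasible $X$.*

**Proof:**
Since $b$ is feasible, $\kappa\ge1$. Let $U=\kappa^2/\epsilon$, and consider the Löwner map

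$$\hat T(X)=\left(T(X)^{-1}+(Ub)^{-1}\right)^{-1}.$$

We have $\hat T\preceq T$ and $\frac12b\preceq\hat T\preceq Ub$. Hence Corollary 1 applies to $\hat T$ with $x_0=Ub$ and $N=2U$, and its output is feasible for $T$.

It remains to check that, for any $X$ feasible for $T$, the point $(1-\epsilon)X$ is feasible for $\hat T$. Let $Y=(1-\epsilon)X+\epsilon b$. By (4.8), $T((1-\epsilon)X)\succeq Y$. Since $Y\preceq\kappa b$, we have $(Ub)^{-1}\preceq\frac\epsilon\kappa Y^{-1}$. Therefore

$$\hat T((1-\epsilon)X)\succeq\frac{Y}{1+\epsilon/\kappa}\succeq\frac{1-\epsilon+\epsilon/\kappa}{1+\epsilon/\kappa}\,X\succeq(1-\epsilon)X.\qquad\Box$$

As an example, consider the semidefinite problem

$$\max_{X\succeq0}\left\{\langle C,X\rangle:\ AXA^T\preceq B+\Phi(X)\right\}, \tag{6.1}$$

where $C\succeq0$, $B\succ0$, the matrix $A\in\mathbb R^{m\times n}$ has rank $n$, and $\Phi:S^n\to S^m$ is an arbitrary positive operator. By (5.2), the constraint means $X\preceq T(X)$, where

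$$T(X)=\mathcal S_A(B+\Phi(X))\succeq b\stackrel{\rm def}{=}\mathcal S_A(B).$$

Positive definite matrices are dense in the feasible set. Thus, if this set is bounded above by $\kappa b$, problem (6.1) can be solved with relative accuracy $\epsilon$ in $O(\ln^2\frac\kappa\epsilon)$ Newton steps, for all $m$ and $n$.

Near the origin, the feasible set of (6.1) coincides with $S^n_+$. So every self-concordant barrier for it has parameter at least $n$ (compare with Proposition 2.3.6 in [17]), and the standard estimate always contains the factor $\sqrt n$.

For $A^T=(I\ \ 0)$ and $\Phi(X)=\sum_kF_k^TXF_k$, the equation $X=T(X)$ is the Riccati equation of discrete-time linear-quadratic control with multiplicative noise and cost matrix $B$. Theorem 4 does not require an initial stabilizing feedback.

## 7 Eigenvectors and operator scaling

Let $K$ be the cone of positive semidefinite matrices with a fixed block-diagonal structure. This includes $S^n_+$ and $\mathbb R^n_+$. We use Hilbert's projective distance

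$$d(X,Y)=\ln\big(\|X\|_Y\cdot\|Y\|_X\big).$$

It satisfies the triangle inequality, and $d(X,I)$ is the logarithm of the condition number of $X$. If a map $S$ preserves order and is homogeneous of degree $\beta\ge0$, then $d(S(X),S(Y))\le\beta\,d(X,Y)$. Also, $d(Y^\beta,Y^{\beta'})=|\beta-\beta'|\,d(Y,I)$.

**Theorem 5** *Let $T:\operatorname{int}K\to\operatorname{int}K$ be a Löwner map, homogeneous of degree one. Assume that there exists $\bar X\succ0$ with $d(\bar X,T(\bar X))\le\epsilon$ and $d(\bar X,I)\le\rho$. Then a point $X$ with $d(X,T(X))\le2\epsilon$ can be found in*

$$O\big((\rho+L)\,L^2\big),\qquad L=\ln\frac{\rho+2}\epsilon,$$

*Newton steps. The method does not need to know $\rho$.*

**Proof:**
For $\gamma\in(0,1]$, consider the Löwner map $T_\gamma(X)=T(X)^{1-\gamma}$. It is homogeneous of degree $1-\gamma$. By Euler's identity, every point with $T_\gamma(X)\preceq X$ is regular with $N=1/\gamma$.

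Take any $X\succ0$, and let $\Delta=d(X,T_\gamma(X))$. After multiplying $X$ by a suitable scalar, we have $e^{-\Delta}X\preceq T_\gamma(X)\preceq X$. Then $\underline X=e^{-\Delta/\gamma}X$ satisfies $\underline X\preceq T_\gamma(\underline X)$. So Assumption 1 holds with

$$x_0=X,\qquad N=1/\gamma,\qquad\ln M=\Delta/\gamma. \tag{7.1}$$

In particular, $T_\gamma$ has a unique fixed point $X_\gamma$, and $X_1=I$.

Denote $D=d(X_\gamma,\bar X)$. Then $d(T(X_\gamma),\bar X)\le D+\epsilon$, and

$$D\le d\big(T(X_\gamma)^{1-\gamma},\bar X^{1-\gamma}\big)+\gamma\rho\le(1-\gamma)(D+\epsilon)+\gamma\rho .$$

Hence

$$D+\epsilon\le\rho+\frac\epsilon\gamma,\qquad d(T(X_\gamma),I)\le2\rho+\frac\epsilon\gamma. \tag{7.2}$$

The method works in stages, with $\gamma=\frac12,\frac14,\dots$ Each stage rescales the previous output (initially $I$) as above, and runs (4.6) for $T_\gamma$ with parameters (7.1) and accuracy $\gamma/2$. Its output $X$ satisfies $d(X,X_\gamma)\le\gamma$. We stop when $d(X,T(X))\le2\epsilon$. Since

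$$d(X,T(X))\le2\gamma+\gamma\,d(T(X_\gamma),I)\stackrel{(7.2)}{\le}\gamma(2\rho+2)+\epsilon,$$

every executed stage has $2\gamma>\frac\epsilon{2\rho+2}$. Thus there are $O(L)$ stages, and in each of them $\ell=O(L)$.

The starting point of stage $\gamma$ is within distance $2\gamma$ of $X_{2\gamma}$. Therefore

$$\Delta\le4\gamma+d\big(X_{2\gamma},T_\gamma(X_{2\gamma})\big)=4\gamma+\gamma\,d(T(X_{2\gamma}),I)\stackrel{(7.2)}{\le}\gamma\,(4\rho+6).$$

So $\ln M\le4\rho+6$. By Theorem 3, each stage takes $O((\rho+L)L)$ steps. $\Box$

**1. Operator scaling and Brascamp–Lieb data.** We are given matrices $A_{jk}\in\mathbb R^{n_j\times n}$ and weights $p_j>0$ with $\sum_jp_jn_j=n$. Denote $\Phi_j(X)=\sum_kA_{jk}XA_{jk}^T$, and assume that

$$\Phi_j(I)\succ0\quad\text{for all }j,\qquad\sum_{j,k}A_{jk}^TA_{jk}\succ0. \tag{7.3}$$

The case of a single index $j$ is operator scaling. The case of one matrix for each $j$ is a Brascamp–Lieb datum [10].

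For $X\succ0$, the scaled matrices $\hat A_{jk}=\Phi_j(X)^{-1/2}A_{jk}X^{1/2}$ satisfy $\sum_k\hat A_{jk}\hat A_{jk}^T=I$ for all $j$. The goal is to make the matrix

$$Z(X)=\sum_{j,k}p_j\hat A_{jk}^T\hat A_{jk}$$

close to the identity as well. We call $X$ an *$\epsilon$-scaling* if the condition number of $Z(X)$ is at most $e^\epsilon$. Since the trace of $Z(X)$ equals $n$, this implies $e^{-\epsilon}I\preceq Z(X)\preceq e^\epsilon I$.

**Corollary 2** *Let (7.3) hold, and let there exist an $\epsilon$-scaling $\bar X$ with condition number $\kappa$. Then a $2\epsilon$-scaling can be found in $O((\ln\kappa+L)L^2)$ Newton steps, where $L=\ln\frac{2+\ln\kappa}\epsilon$. The constant does not depend on the sizes of the matrices, their number, or the weights.*

**Proof:**
Consider the map

$$T(X)=\Big(\sum_{j,k}p_jA_{jk}^T\Phi_j(X)^{-1}A_{jk}\Big)^{-1}.$$

It equals $\mathcal S_A(W(X))$, where $A$ is the column of blocks $\sqrt{p_j}A_{jk}$, and $W(X)$ is block-diagonal with one copy of $\Phi_j(X)$ for each pair $(j,k)$. By (7.3), $A$ has rank $n$ and $W(X)\succ0$. Hence $T$ is a Löwner map, homogeneous of degree one. Since $Z(X)=X^{1/2}T(X)^{-1}X^{1/2}$, we have $d(Z(X),I)=d(X,T(X))$. It remains to apply Theorem 5. $\Box$

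**2. Maximization of the function (1.1).** Let us return to our starting example, the problem $\xi^*=\max_{x\in\Delta_n}\xi(x)$. As shown in [16], it contains the maximization of a form of degree $d$ with nonnegative coefficients over the unit ball of the $d$-norm.

Let $\bar\alpha=\sum_k\alpha_k$, so that $\bar\alpha/n\le\xi^*\le\bar\alpha$. The function

$$\hat\xi(x)=\xi(x)+\frac{\epsilon\bar\alpha}{n^2}\Big(\sum_{i=1}^n\sqrt{x^{(i)}}\Big)^2$$

is again of the form (1.1), and $\xi\le\hat\xi\le\xi+\epsilon\xi^*$ on $\Delta_n$. The components $T^{(i)}(x)=x^{(i)}\partial_i\hat\xi(x)$ are of the same form. Thus $T$ is a homogeneous Löwner map of $\mathbb R^n_+$.

A maximizer $\bar x$ of $\hat\xi$ on $\Delta_n$ is positive, because the square root has infinite slope at zero. Hence, for all $i$ and $j$,

$$2\bar\alpha\ge\hat\xi(\bar x)=\partial_i\hat\xi(\bar x)\ge\frac{\epsilon\bar\alpha}{n^2}\sqrt{\bar x^{(j)}/\bar x^{(i)}} .$$

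So $\bar x$ is an eigenvector of $T$, and Theorem 5 applies with $\rho=2\ln\frac{2n^2}\epsilon$. Normalize its output $x$ to lie in $\Delta_n$. By homogeneity and concavity,

$$\hat\xi(x)\ge\min_i\partial_i\hat\xi(x)\ge e^{-2\epsilon}\max_i\partial_i\hat\xi(x)\ge e^{-2\epsilon}\xi^* .$$

Therefore $\xi(x)\ge(1-3\epsilon)\xi^*$ after $O(\ln^3\frac n\epsilon)$ Newton steps. For this problem, the factor $\sqrt n$ coming from the barrier can thus be replaced by a power of the logarithm.
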